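\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}

\title{A One-Step Proof of the Convergence Theorem\\ for Gradient Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O(1/T)$ convergence theorem of Nitanda and Suzuki for gradient layers, with its original assumptions and constant.
The proof selects one iteration from the objective values alone and applies the smoothness assumption only there.
It is a rearrangement of the classical descent argument, so the simplification is modest, and we have not found a proof based on a simpler idea.
We also simplify the statement.
The assumed smoothness on sup-norm balls implies global smoothness with the same constant.
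Hence the bound on the critic's gradient, and the learning-rate restriction that comes with it, can be deleted.
Under these weaker assumptions, a short computation yields the rate that is known to be exact in Euclidean space.
\end{abstract}

\section{Introduction}
The gradient layer of Nitanda and Suzuki \cite{NS} refines the generator of a Wasserstein GAN by moving each sample along the gradient of a critic.
When the critics are optimal, stacking $T$ layers amounts to $T$ steps of gradient descent in an $L^2$-space.
The main theorem of \cite{NS} states that the squared gradient norm is then $O(1/T)$ at one of the iterates.

The original proof is already brief, and it follows the textbook analysis of the gradient method \cite[Section 1.2.3]{Nes}.
It derives a descent inequality at every iteration, adds the $T$ inequalities, and bounds the smallest squared gradient norm by the average.
A common variant supposes that all gradients are large and counts how many steps can then occur; see \cite[Section 2.5]{OPW} for a recent instance.
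These are the simplest proofs known to us.

In this note, we take the steps in the opposite order.
Any sequence of $T$ updates, however it is generated, contains one that lowers the objective by at most $1/T$ of the initial gap.
It suffices to examine that update.
The proof thus uses the smoothness inequality once instead of $T$ times, and it needs no sum of gradient norms and no monotonicity of the objective values.
The gain should not be overstated.
The one-step inequality is classical, and the selection is the counting argument in contrapositive form, with the telescoping absorbed into the pigeonhole principle.
\emph{We obtain a more economical arrangement of the known proof, and fall short of an essentially simpler one.}

We then show that one assumption of the theorem is redundant.
The bound $\alpha$ on the critic's gradient and the condition $\eta\le r/\alpha$ serve to keep each update in a sup-norm ball of radius $r$, where smoothness is assumed.
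We prove that smoothness extends from these balls to the whole space.
This part is independent of the short proof.

The closest work to the second part is the following.
Wachsmuth and Wachsmuth \cite[Lemma 2.1]{WW} show that a two-sided quadratic remainder bound is equivalent to Lipschitz continuity of the gradient on an open convex subset of a Hilbert space.
Like them, we subdivide a segment.
Their lemma does not apply directly, because a sup-norm ball has empty interior in $L^2$ when the measure has no atoms.
The improved rate that we state is due, in Euclidean space, to Abbaszadehpeivasti, de Klerk, and Zamani \cite{AKZ}, who refined bounds of Taylor \cite{Tay} and of Drori and Shamir \cite{DS}.
The proof in \cite{AKZ} covers more general step lengths, and combines interpolation inequalities with multipliers found by semidefinite programming.
For constant $\eta\le 1/L$, we only need to compare an upper and a lower quadratic model at one explicit point.
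Such a comparison is itself the usual way to derive the interpolation inequalities.

\section{Brief Review of the Functional Gradient Method}
This section fixes the setting, which is that of \cite{NS}.
Let $\mu_D$ and $\mu_g$ be the distributions on $\mathbb{R}^v$ of the data and of the samples from a fixed generator.
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu_g)$, whose elements are maps from $\mathbb{R}^v$ to $\mathbb{R}^v$.
Given a class $\mathcal{F}$ of differentiable Lipschitz critics and a penalty $\lambda R_f$ on the critic, the objective is
\[
  \cL(\phi)=\max_{f\in\mathcal{F}}
  \bigl\{\mathbb{E}_{\mu_D}[f]-\mathbb{E}_{\mu_g}[f\circ\phi]-\lambda R_f\bigr\}.
\]
As in \cite{NS}, the maximum is assumed to be attained, at $f_\phi^*$, and $\cL$ is assumed to be Fr\'echet differentiable on $L^2(\mu_g)$.

By the definition of $\cL$, the function $\psi\mapsto\cL(\psi)+\mathbb{E}_{\mu_g}[f_\phi^*\circ\psi]$ is minimal at $\psi=\phi$, so its directional derivatives vanish there.
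Since $f_\phi^*$ is Lipschitz, dominated convergence permits differentiation under the expectation, and we obtain
\begin{equation}\label{eq:grad}
  \nabla\cL(\phi)=-\nabla_x f_\phi^*\circ\phi .
\end{equation}
Starting from $\phi_0\in L^2(\mu_g)$, functional gradient descent with learning rate $\eta>0$ is the iteration
\begin{equation}\label{eq:fgd}
  \phi_{k+1}=\phi_k-\eta\nabla\cL(\phi_k)
  =(id+\eta\nabla_x f_{\phi_k}^*)\circ\phi_k .
\end{equation}
The map $id+\eta\nabla_x f_{\phi_k}^*$ is the gradient layer.

\section{Convergence Analysis}
We state the results here and prove them in the Appendix.
Let $\|u\|_\infty$ be the supremum of $\|u(z)\|_2$ over the support of $\mu_g$, and let $B_r^\infty(\phi)=\{\phi+u:\|u\|_\infty\le r\}$.
The constants $L$, $r$, and $\alpha$ are positive, and $\cL_*=\inf_\phi\cL(\phi)$.

\begin{definition}[\cite{NS}]
The objective $\cL$ is $L$-smooth at $\phi$ in a set $U$ if every $\psi\in U$ satisfies
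\begin{equation}\label{eq:smooth}
  \bigl|\cL(\psi)-\cL(\phi)-\langle\nabla\cL(\phi),\psi-\phi\rangle\bigr|
  \le\frac{L}{2}\|\psi-\phi\|^2 .
\end{equation}
\end{definition}

The theorem to be proved is the following.

\begin{theorem}[{\cite[Theorem 1]{NS}}]\label{thm:main}
Suppose that $\|\nabla_x f_\phi^*(x)\|_2\le\alpha$ for all $\phi$ and $x$, and that $\cL$ is $L$-smooth at every $\phi\in L^2(\mu_g)$ in $B_r^\infty(\phi)$.
If $0<\eta\le\min\{1/L,r/\alpha\}$, then for every integer $T\ge1$ the iterates \eqref{eq:fgd} satisfy
\[
  \min_{0\le k<T}\|\nabla\cL(\phi_k)\|^2
  \le\frac{2}{\eta T}\bigl(\cL(\phi_0)-\cL_*\bigr).
\]
\end{theorem}

If $\mu_g$ is a point mass and $\mathcal{F}=\{-h\}$, then \eqref{eq:fgd} is ordinary gradient descent on $h$.
Any proof of Theorem~\ref{thm:main} must therefore reprove the textbook bound for functions on $\mathbb{R}^v$ with a bounded Lipschitz gradient.
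The next proposition shows that, conversely, the smoothness assumption of the theorem is exactly the textbook one, although it looks weaker.

\begin{proposition}\label{prop:global}
If $\cL$ is $L$-smooth at every $\phi\in L^2(\mu_g)$ in $B_r^\infty(\phi)$, then \eqref{eq:smooth} holds for all $\phi,\psi\in L^2(\mu_g)$.
\end{proposition}

As a consequence, neither $\alpha$ nor $r$ needs to limit the learning rate, and the Euclidean bound of \cite[Theorem 2]{AKZ} carries over to gradient layers.

\begin{theorem}\label{thm:strong}
Suppose only that, for some $r>0$, $\cL$ is $L$-smooth at every $\phi\in L^2(\mu_g)$ in $B_r^\infty(\phi)$.
If $0<\eta\le1/L$, then for every integer $T\ge1$ the iterates \eqref{eq:fgd} satisfy
\[
  \min_{0\le k<T}\|\nabla\cL(\phi_k)\|^2
  \le\frac{4\bigl(\cL(\phi_0)-\cL_*\bigr)}{(T-1)\eta(4-L\eta)+2/L}.
\]
\end{theorem}

The denominator is at least $(3T-1)\eta\ge2T\eta$, so this statement contains Theorem~\ref{thm:main}.
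Among $L$-smooth functions on the real line, the bound is attained \cite[Proposition 4]{AKZ}.

\section{Conclusion}
The convergence theorem for gradient layers follows from the pigeonhole principle and one use of smoothness.
This trims the classical argument while keeping its idea.
The theorem also holds, with a better constant, when the gradient bound and the restriction $\eta\le r/\alpha$ are removed.

\appendix
\part*{\Large Appendix}

\section{Proofs}
Put $\Delta=\cL(\phi_0)-\cL_*$.
Both theorems are trivial if $\Delta=\infty$, so we take $\Delta$ to be finite.
We begin with the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first $T$ steps together lower $\cL$ by at most $\Delta$, so some step $k<T$ lowers it by at most $\Delta/T$.
For $u=\nabla\cL(\phi_k)$, equation \eqref{eq:grad} gives $\|\eta u\|_\infty\le\eta\alpha\le r$.
Thus \eqref{eq:smooth} applies to this step, and since $L\eta\le1$,
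\[
  \frac{\Delta}{T}
  \ge\cL(\phi_k)-\cL(\phi_k-\eta u)
  \ge\eta\|u\|^2-\frac{L\eta^2}{2}\|u\|^2
  \ge\frac{\eta}{2}\|u\|^2 . \qedhere
\]
\end{proof}

The remaining two proofs concern only the strengthened statement.

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Both sides of \eqref{eq:smooth} are continuous in $\psi$, and bounded maps are dense in $L^2(\mu_g)$.
We may therefore assume that $u=\psi-\phi$ is bounded.
Set $q(t)=\cL(\phi+tu)$ and $c=L\|u\|^2$, so that $q'(t)=\langle\nabla\cL(\phi+tu),u\rangle$.
Whenever $|s-t|\,\|u\|_\infty\le r$, smoothness at $\phi+tu$ and at $\phi+su$ gives
\begin{align*}
  |q(s)-q(t)-(s-t)q'(t)|&\le\tfrac{c}{2}(s-t)^2,\\
  |q(t)-q(s)-(t-s)q'(s)|&\le\tfrac{c}{2}(s-t)^2 .
\end{align*}
The expressions inside the absolute values add up to $(s-t)(q'(s)-q'(t))$.
Hence $|q'(s)-q'(t)|\le c|s-t|$ for such $s$ and $t$.
Subdividing the interval between them extends this bound to all $s,t\in\mathbb{R}$.
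It follows that
\[
  |q(1)-q(0)-q'(0)|\le\int_0^1|q'(t)-q'(0)|\,dt\le\frac{c}{2},
\]
which is \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
By Proposition~\ref{prop:global}, inequality \eqref{eq:smooth} holds for every pair of points.
Let $m=\min_{0\le k<T}\|\nabla\cL(\phi_k)\|^2$ and $\kappa=L\eta\le1$.
For $0\le k\le T-2$, put $u=\nabla\cL(\phi_k)$, $w=\nabla\cL(\phi_{k+1})$, and
\[
  \psi=\phi_{k+1}+\tfrac{\eta}{2}w=\phi_k+\eta\bigl(\tfrac12w-u\bigr).
\]
We bound $\cL(\psi)$ from below by \eqref{eq:smooth} at $\phi_{k+1}$, and from above by \eqref{eq:smooth} at $\phi_k$:
\begin{align*}
  \cL(\psi)&\ge\cL(\phi_{k+1})+\tfrac{\eta}{2}\|w\|^2-\tfrac{\eta\kappa}{8}\|w\|^2,\\
  \cL(\psi)&\le\cL(\phi_k)+\eta\bigl\langle u,\tfrac12w-u\bigr\rangle
  +\tfrac{\eta\kappa}{2}\bigl\|\tfrac12w-u\bigr\|^2 .
\end{align*}
Eliminating $\cL(\psi)$ and expanding, we get
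\begin{align*}
  \tfrac{4}{\eta}\bigl(\cL(\phi_k)-\cL(\phi_{k+1})\bigr)
  &\ge(4-2\kappa)\|u\|^2+(2-\kappa)\|w\|^2-2(1-\kappa)\langle u,w\rangle\\
  &=(3-\kappa)\|u\|^2+\|w\|^2+(1-\kappa)\|u-w\|^2\\
  &\ge(4-\kappa)m .
\end{align*}
Finally, \eqref{eq:smooth} at $\phi_{T-1}$ with $\psi=\phi_{T-1}-\nabla\cL(\phi_{T-1})/L$ gives $\cL(\phi_{T-1})-\cL_*\ge m/(2L)$.
Adding these estimates yields
\[
  \Delta\ge\frac{(T-1)\eta(4-\kappa)}{4}\,m+\frac{m}{2L},
\]
and solving for $m$ gives the claim.
\end{proof}

\end{document}
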